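# The Logic of Attack in Topological Structures Is as Complex as Second-order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological argumentation models take the open sets of a space as arguments and derive an agent's beliefs from the attacks between them. We extend their language of belief with three operators, which say that there is an argument of a given kind, that an argument supports a proposition, and that it has an attacker of a given kind. We prove that validity in this propositional language is recursively isomorphic to validity in full second-order logic. In particular, it has no recursive axiomatization. This holds already without the belief operator and with at most two nested attack modalities, whereas the corresponding fragment with no nesting is decidable. No class of spaces with arbitrarily large finite families of disjoint non-empty opens has a recursively axiomatizable logic, and over the real line validity is $\Pi^2_1$-complete. The proof also shows that the basic modal logic of disjointness between non-empty sets is recursively isomorphic to second-order logic.

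## 1 Introduction

Logics of belief have increasingly tried to represent the grounds on which beliefs are held. Van Benthem and Pacuit [3] model pieces of evidence as sets of worlds, and Baltag, Bezhanishvili, Özgün and Smets [2] let these sets generate a topology. Shi, Smets and Velázquez-Quesada [12] read the open sets as arguments, add an attack relation, and define belief through Dung's grounded extension [4]. Their framework is developed further in [14].

The logic of belief in [12] has a simple complete axiom system, but its language mentions neither arguments nor attacks. The first task that paper leaves for future work is a language in which arguments are explicit. There is a natural candidate. Grossi [5] showed that the basic notions of argumentation theory can be expressed with a modality for "some attacker" and a global modality, and over arbitrary attack graphs this logic is decidable. When arguments are primitive objects, a two-dimensional language for arguments and propositions also has a complete axiom system [13]. One might therefore expect that adding these modalities and a support operator to the language of [12] gives a manageable logic.

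We show that it gives a logic exactly as complex as full second-order logic. The fixed point defining belief is not needed for this. Two nested attack modalities suffice, which is the depth at which Dung's notion of defense is written. Non-axiomatizability also survives restrictions on the evidence: a class of Hausdorff spaces has a recursively axiomatizable logic only if the sizes of its members have a finite bound.

Second-order complexity is known for modal frame consequence [15] and for propositionally quantified intuitionistic logic [8]. Our result concerns ordinary validity, with no propositional quantifiers. The closest earlier work is that of Lutz and Wolter [10] on modal logics of regions. For the RCC5 relations, which concern only parthood and overlap, they proved undecidability and left open whether the logics of full concrete region structures are recursively enumerable. For the structures of all non-empty regular closed sets, our proof gives a negative answer, using only the disjointness modality. Also related are Medvedev's and Skvortsov's logics of inclusion between non-empty sets, recently shown to be undecidable [1, 11]. The first is co-recursively enumerable and the second is recursively enumerable (see [1]), so both lie far below the logics studied here.

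*Outline.* Section 2 recalls the models and the tools we need. Section 3 introduces the language and a decidable fragment. Section 4 contains the main theorem and its versions for particular spaces. Section 5 discusses the source of the complexity, and Section 6 concludes. The lemmas and the decidability result are proved in the Appendix.

## 2 Preliminaries

*Arguments as Open Sets.* We work in ZFC, and all spaces are non-empty.

**Definition 2.1 (Topological argumentation model [12]).** A *model* on a space $(X,\tau)$ consists of a valuation $V:\mathsf{Prop}\to 2^X$ and an *attack relation* on $\tau$ such that, for all opens $s,t,t'$:

- (i) $s\cap t=\emptyset$ iff $s$ attacks $t$ or $t$ attacks $s$;
- (ii) if $s$ attacks $t$ and $t'\subseteq t$, then $s$ attacks $t'$;
- (iii) if $t\neq\emptyset$, then $t$ attacks $\emptyset$ and $\emptyset$ does not attack $t$.

The models of [12] also record a family of evidence generating $\tau$. It does not affect truth and can always be taken to be $\tau\setminus\{\emptyset\}$, so we omit it.

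A family $T\subseteq\tau$ *defends* $t$ if every attacker of $t$ is attacked by a member of $T$. Let $d(T)$ be the family of opens defended by $T$, and let $\mathsf{LFP}$ be the least fixed point of $d$. A set $P\subseteq X$ is a *grounded belief* if it includes a member of $\mathsf{LFP}$.

*Regular Opens.* For an open $t$, let $t^*$ be the largest open disjoint from $t$. Then $t$ is *dense* if $t^*=\emptyset$ and *regular* if $t=t^{**}$. The regular opens, ordered by inclusion, form a complete Boolean algebra $\mathrm{RO}(X)$ with complement $^*$. The map $t\mapsto t^{**}$ is a lattice homomorphism from $\tau$ onto $\mathrm{RO}(X)$. A *cellular family* is a family of pairwise disjoint non-empty opens.

*Second-order Logic.* Second-order logic always has its full semantics. A set is $\Pi^2_1$-*complete* if it is many-one equivalent to the set of true sentences $\forall\mathcal X\,\psi$, where $\mathcal X$ ranges over subsets of $2^{\mathbb N}$ and $\psi$ quantifies over numbers and sets of numbers. We use Myhill's theorem, that sets which are one-one reducible to each other are recursively isomorphic. We also use Trakhtenbrot's theorem, that finite satisfiability of first-order sentences is $\Sigma^0_1$-complete.

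**Definition 2.2 (Power-set model).** Let $\theta$ be a first-order sentence in a relational vocabulary containing $\subseteq$. A *power-set model* of $\theta$ over a non-empty set $M$ is a model with domain $2^M$ in which $\subseteq$ is inclusion. The other symbols are interpreted freely.

The following reduction is standard, and goes back in essence to Hintikka [7].

**Lemma 2.1.** *From a second-order sentence $\Theta$ one can compute a sentence $\theta$ that has a power-set model iff $\Theta$ has a model. If $\Theta$ has a finite model, then $\theta$ has a finite power-set model.*

## 3 A Language for Arguments

The language has formulas about worlds and formulas about arguments.

**Definition 3.1 (Language).** The *world formulas* $\varphi$ and *argument formulas* $\alpha$ are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathcal B\varphi\mid\mathsf E\alpha,\qquad\qquad \alpha::=\mathsf S\varphi\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Diamond\alpha .$$

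Put $\mathsf A\alpha:=\neg\mathsf E\neg\alpha$ and $\Box\alpha:=\neg\Diamond\neg\alpha$. Let $\mathcal L$ be the set of world formulas. Let $\mathcal L_n$ consist of those that do not contain $\mathcal B$ and have at most $n$ nested occurrences of $\Diamond$.

**Definition 3.2 (Semantics).** Atoms and Boolean connectives have their usual meaning. Writing $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$, we set, for $x\in X$ and $t\in\tau$:

- $x\models\mathcal B\varphi$ iff $[\![\varphi]\!]$ is a grounded belief;
- $x\models\mathsf E\alpha$ iff some open satisfies $\alpha$;
- $t\models\mathsf S\varphi$ iff $t\subseteq[\![\varphi]\!]$;
- $t\models\Diamond\alpha$ iff some attacker of $t$ satisfies $\alpha$.

A world formula is *valid* if it is true at every world of every model.

The formulas without $\mathsf E$ make up the language of [12], and nothing has been added to the models. In particular, arguments carry no labels. They can be described only through what they support and what attacks them.

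**Example 3.1.** The formula $\mathsf S\bot$ holds only of the empty argument. The $\mathcal L_1$-formula $\mathsf E(\mathsf Sp\wedge\neg\Diamond\mathsf Sq)$ says that some argument for $p$ is attacked by no argument for $q$. If $\alpha$ defines the family $T$, then $\Box\Diamond\alpha$ defines $d(T)$. Thus the $\mathcal L_2$-formula $\mathsf A(\mathsf Sp\to\Box\Diamond\mathsf Sp)$ says that the family of arguments for $p$ defends all its members.

Below the depth of defense, the logic is well behaved.

**Proposition 3.1.** *Every satisfiable formula of $\mathcal L_1$ has a finite model of computably bounded size. Hence validity for $\mathcal L_1$ is decidable.*

## 4 The Logic of Attack

One further nesting changes the picture completely.

**Theorem 4.1.** *The valid formulas of $\mathcal L$, the valid formulas of $\mathcal L_2$, and the valid sentences of second-order logic form recursively isomorphic sets. This remains true if we admit only models on discrete spaces, or only models whose grounded beliefs are closed under conjunction.*

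The proof passes through two auxiliary modal languages, one for inclusion and one for conflict.

*Power Sets from Inclusion.* For a complete Boolean algebra $\mathbb B$, let $\mathbb B^\circ=\mathbb B\setminus\{0,1\}$. *Order formulas* are built from letters with Boolean connectives and two modalities $\Downarrow$ and $\Uparrow$. A valuation assigns to each letter an **upward closed** subset of $\mathbb B^\circ$. We put $b\Vdash{\Downarrow}\psi$ if some $c\le b$ in $\mathbb B^\circ$ satisfies $\psi$, and $b\Vdash{\Uparrow}\psi$ if some $c\ge b$ in $\mathbb B^\circ$ does. A formula is *realized in* $\mathbb B$ if $\mathbb B^\circ\neq\emptyset$ and some valuation makes it true throughout $\mathbb B^\circ$.

**Lemma 4.1.** *From $\theta$ one can compute a positive integer $N$ and an order formula $\Gamma$ with the following property. For every complete Boolean algebra $\mathbb B$, the formula $\Gamma$ is realized in $\mathbb B$ iff $\theta$ has a power-set model over a set $M$ such that $\mathbb B$ has $N\cdot|M|$ pairwise disjoint non-zero elements.*

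Representing a tuple as a sum of disjoint parts follows the reduction from $\mathbf{S5}^3$ in [10]. The additional step here is to make the algebra split into $N$ matched copies of a set $M$. Completeness then supplies an element for *every* tuple of subsets of $M$.

*Inclusion from Conflict.* Given a space $Y$, let $\mathcal R$ be either the family of its non-empty opens or the family of its non-empty regular opens. *Conflict formulas* are built from letters with Boolean connectives and a modality $\blacklozenge$, whose dual is $\blacksquare$. A *labelling* assigns an arbitrary subset of $\mathcal R$ to each letter. We put $t\models\blacklozenge\chi$ if some member of $\mathcal R$ disjoint from $t$ satisfies $\chi$.

A formula is *realized in* $\mathcal R$ if $\mathcal R$ has two disjoint members and some labelling makes the formula true throughout $\mathcal R$. A labelling is *monotone* if each letter denotes an upward closed family containing all dense members of $\mathcal R$.

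The next lemma is a modal counterpart of the definition of parthood from disjointness in mereology [9].

**Lemma 4.2.** *From an order formula $\Gamma$ one can compute a conflict formula $\chi$, of the form $\blacklozenge\top\to\Gamma^+$, such that for all $Y$ and both choices of $\mathcal R$, $\Gamma$ is realized in $\mathrm{RO}(Y)$ iff $\chi$ is realized in $\mathcal R$. In that case $\chi$ is realized by a monotone labelling.*

*Conflict from Attack.* Two obstacles remain: attack need not be symmetric, and arguments have no labels. We enforce just the instances of symmetry that are needed, and record labels through attacks from a few reserved arguments.

**Lemma 4.3.** *From a conflict formula $\chi$ one can compute a number $k$ and a formula $\varphi\in\mathcal L_2$ such that, for every space $X$:*

- *(a) If $\varphi$ is satisfiable on $X$, then $\chi$ is realized in the non-empty opens of some open subspace of $X$.*
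- *(b) Let $U_1,\dots,U_k$ be a cellular family in $X$, and let $Y=(U_1\cup\dots\cup U_k)^*$. If a monotone labelling realizes $\chi$ in the non-empty opens of $Y$, then $\varphi$ is true in a model on $X$ with*
$$\mathsf{LFP}=\{t\in\tau\mid t\cap Y\text{ is dense in }Y\}.$$

*Proof of Theorem 4.1.* Given $\theta$, apply the three lemmas in turn to obtain $N$, $k$ and a formula $\varphi_\theta\in\mathcal L_2$. It has two properties.

- **(T1)** If $\varphi_\theta$ is satisfiable, then $\theta$ has a power-set model.
- **(T2)** If $\theta$ has a power-set model over $M$, and $X$ has a cellular family of size $N\cdot|M|+k$, then $\varphi_\theta$ is true in a model on $X$ whose grounded beliefs are closed under conjunction.

Property (T1) is immediate from the lemmas. For (T2), reserve $k$ members of the family as $U_1,\dots,U_k$. The others lie in $Y$ and give $N\cdot|M|$ disjoint non-zero elements of $\mathrm{RO}(Y)$, so the lemmas apply. Closure under conjunction holds because the intersection of two dense opens of $Y$ is dense in $Y$.

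Now let $\Theta$ be a second-order sentence, and obtain $\theta$ from $\neg\Theta$ by Lemma 2.1. By (T1), and by (T2) applied to a sufficiently large discrete space, $\Theta$ is valid iff $\neg\varphi_\theta$ is valid. The same equivalence holds over each of the restricted classes.

For the converse reduction, view a model as a two-sorted structure of worlds and opens, with membership, attack, and predicates for the relevant atoms. One second-order sentence describes these structures up to isomorphism: it states extensionality, the axioms of a topology, and (i)–(iii). The family $\mathsf{LFP}$, the clauses of Definition 3.2, and the two restrictions on models are all second-order definable. So validity for $\mathcal L$, and hence for $\mathcal L_2$, reduces to second-order validity.

Each reduction becomes injective if we conjoin to its output a tautology encoding its input. Myhill's theorem finishes the proof. ∎

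*Restricting the Evidence.* Property (T2) applies to every space with enough disjoint opens. For a class $K$ of spaces, let $\mathrm{Log}_2(K)$ be the set of $\mathcal L_2$-formulas valid in all models on members of $K$.

**Theorem 4.2.**

1. *If the members of $K$ have arbitrarily large finite cellular families, then $\mathrm{Log}_2(K)$ is $\Pi^0_1$-hard, and so not recursively enumerable. For the class of all finite spaces it is $\Pi^0_1$-complete.*
2. *If some member of $K$ has an infinite cellular family, then $\mathrm{Log}_2(K)$ is $\Pi^2_1$-hard. On the real line, validity is $\Pi^2_1$-complete both for $\mathcal L_2$ and for $\mathcal L$.*
3. *If $K$ consists of Hausdorff spaces, then $\mathrm{Log}_2(K)$ is recursively enumerable iff the sizes of its members have a finite bound.*

*Proof.* (1) Given a first-order sentence $\psi$, apply Lemma 2.1 to the conjunction of $\psi$ with a second-order sentence saying that the domain is finite. The resulting $\theta$ has a finite power-set model if $\psi$ has a finite model, and no power-set model otherwise. By (T1) and (T2), $\neg\varphi_\theta\in\mathrm{Log}_2(K)$ iff $\psi$ has no finite model. Trakhtenbrot's theorem gives hardness. Over the class of all finite spaces, countermodels can be enumerated, which gives the upper bound.

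(2) Consider a sentence $\forall\mathcal X\,\psi$ as in Section 2. Singletons are definable from $\subseteq$. Let $\theta$ say that the singletons, with two ternary relations for addition and multiplication, satisfy the second-order Peano axioms, and that $\neg\psi$ holds when $\mathcal X$ is read as a unary predicate. Then $\theta$ has a power-set model iff $\forall\mathcal X\,\psi$ is false, and in any such model $M$ is countable. Hardness follows from (T1) and (T2).

On the real line, points and opens are coded by sets of numbers. An attack relation and a valuation of finitely many atoms are therefore coded by a subset of $2^{\mathbb N}$. Moreover, $G=\mathsf{LFP}$ iff $d(G)\subseteq G$ and $G$ carries a well-founded relation under which each member is defended by its predecessors. For necessity, order $\mathsf{LFP}$ by the stages of the iteration of $d$. For sufficiency, the inclusion gives $\mathsf{LFP}\subseteq G$, and well-founded induction gives the converse.

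Well-foundedness is the absence of an infinite descending sequence, and such a sequence is coded by one set of numbers. So, after guessing the model, $G$ and the relation on $G$, everything left to check is a statement of second-order arithmetic. Thus satisfiability is $\Sigma^2_1$.

(3) If there is a finite bound, there are only finitely many spaces up to homeomorphism, all finite, and the logic is decidable. Otherwise (1) applies, since any $n$ distinct points of a Hausdorff space have pairwise disjoint neighborhoods. ∎

**Corollary 4.1.** *There is a formula of $\mathcal L_2$ that is valid iff the continuum hypothesis fails. The same equivalence holds for its validity on the real line.*

*Proof.* The continuum hypothesis holds iff $2^{\mathbb N}$ has a linear order in which every element has countably many predecessors. (In such an order a subset of size $\aleph_1$ must be cofinal, so the whole order has size $\aleph_1$.) Let $\theta$ say that the singletons satisfy the second-order Peano axioms, that $\prec$ is a linear order, and that for each $a$ the relation $F(a,\cdot,\cdot)$ is a partial function from the singletons onto the predecessors of $a$. By (T1) and (T2), $\neg\varphi_\theta$ is as required. ∎

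## 5 Failure of Axiomatizability and Rational Belief

Lemma 4.3 uses one-sided attacks to simulate labels. If labels are available, as they are in [5], symmetric conflict already has the full complexity, even without a global modality.

**Corollary 5.1.** *The basic modal logic of the frames $(2^X\setminus\{\emptyset\},\text{disjointness})$ is recursively isomorphic to second-order logic. So is the logic of disjointness between non-empty regular opens, taken over all spaces. On $\mathbb R^n$, for any $n\ge1$, the latter logic is $\Pi^2_1$-hard.*

*Proof.* Any two non-dense members $s,t$ of $\mathcal R$ are joined by at most three disjointness steps. Use $s,\ s^*\cap t^*,\ t$ if the middle set is non-empty, and $s,s^*,t^*,t$ otherwise. The formula $\chi$ of Lemma 4.2 is always true at dense members. Hence it is realized in $\mathcal R$ iff

$$\blacklozenge\top\wedge\chi\wedge\blacksquare\chi\wedge\blacksquare\blacksquare\chi\wedge\blacksquare\blacksquare\blacksquare\chi$$

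is satisfiable in $\mathcal R$. Now argue as in Theorems 4.1 and 4.2(2), using only Lemmas 2.1, 4.1 and 4.2. ∎

Taking interiors identifies the non-empty regular closed sets, under the RCC5 relation of having disjoint interiors, with the non-empty regular opens under disjointness. So the RCC5 logic of all non-empty regular closed regions is not recursively enumerable, either over all spaces or over any $\mathbb R^n$. This answers the question of [10] for these structures.

*Philosophical Discussion.* Shi, Smets and Velázquez-Quesada distinguish an agent's ability to combine evidence from the closure properties of her beliefs. Our results show how far apart the two levels can be. In the models of Lemma 4.3(b), grounded belief is simply the evidence-based belief of [2], computed in the subspace $Y$. These agents have consistent beliefs that are closed under conjunction, yet the laws governing their arguments cannot be listed.

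The second-order lower bound draws instead on the closure of evidence under arbitrary unions. This is what makes $\mathrm{RO}(Y)$ complete, and so provides an argument for every subset of $M$. The idealization does no harm to the axiomatization of belief, but it has strong consequences once the language can speak about defense.

## 6 Conclusion and Future Work

We have determined the complexity of the modal logic of support and attack over topological argumentation models. Without the belief operator, it is decidable at attack depth one. From depth two on, with or without belief, it is recursively isomorphic to second-order logic. A complete recursive calculus for explicit arguments must therefore use a language that does not effectively express $\mathcal L_2$, or change the class of models.

Two questions remain. The first is whether depth one stays decidable when $\mathcal B$ is added, since the construction behind Proposition 3.1 is not designed to preserve $\mathsf{LFP}$. The second concerns the attack relations induced by probability measures in [12, Section 5]. Our reduction allows the space to be fixed, but it needs freedom in choosing the attacks, so it does not settle that case.

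## Appendix

### Proof of Lemma 2.1

Replace functions by relations and quantify the non-logical symbols existentially. We may then assume that $\Theta$ has only individual variables and relation variables of arities $1,\dots,r$.

Let $\theta$ say that $D$ is a non-empty collection of singletons, that each $T_j$ with $j\le r$ is the graph of an injection from $D^j$ into the singletons, and that $\Theta'$ holds. Here $\Theta'$ results from $\Theta$ by restricting individual quantifiers to $D$, replacing each relation variable $Z$ by a fresh unrestricted variable $z$, and replacing $Z(u_1,\dots,u_j)$ by

$$\exists w\,(T_j(u_1,\dots,u_j,w)\wedge w\subseteq z).$$

In a power-set model every relation on $D$ of arity at most $r$ is represented by some $z$. So $\Theta'$ holds iff $\Theta$ is true on $D$. Conversely, the domain of a model of $\Theta$ can be placed inside a set $M$ large enough for the injections to exist, and $M$ can be finite if that domain is. ∎

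### Proof of Proposition 3.1

Fix a formula of $\mathcal L_1$ and a model satisfying it. The *color* of a world is the set of atoms of the formula that are true there. For an open $t$, let $\sigma(t)$ be the set of colors occurring in $t$, and put

$$\pi(t)=\{\sigma(s)\mid s\text{ attacks }t\}.$$

Call $(\sigma(t),\pi(t))$ the *type* of $t$.

Suppose two models realize the same types. A simultaneous induction on subformulas shows that worlds of the same color agree on world formulas, opens with the same $\sigma$ agree on Boolean combinations of formulas $\mathsf S\varphi$, and opens of the same type agree on argument formulas. The case of $\Diamond\alpha$ uses that, at depth one, $\alpha$ is such a Boolean combination. It therefore suffices to realize the same types in a small model.

For a set $C$ of colors, let $u_C$ be the largest open with $\sigma(u_C)\subseteq C$. Let $G$ consist of all the $u_C$, which include $\emptyset$ and $X$, and one open of each realized type. Let $H$ be the Boolean subalgebra of $\mathrm{RO}(X)$ generated by $\{t^{**}\mid t\in G\}$. Let $\tau'$ be the closure of $G\cup H$ under finite unions and intersections. This is a finite topology of computably bounded size. Since $t\mapsto t^{**}$ is a lattice homomorphism, each $t\in\tau'$ has $t^{**}\in H$, and hence $t^*\in\tau'$.

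On $\tau'$, let $s$ attack $t$ iff $s\cap t=\emptyset$ and $\sigma(s)\in\pi(t)$. This relation contains the old attacks between members of $\tau'$, so (i) holds. Condition (ii) holds because $t'\subseteq t$ implies $\pi(t)\subseteq\pi(t')$. Condition (iii) holds because $\emptyset\in\pi(t)$ only for $t=\emptyset$.

Clearly no $\pi(t)$ grows. None shrinks either. If $s$ attacked $t\in\tau'$ originally, then $s'=t^*\cap u_{\sigma(s)}$ lies in $\tau'$ and includes $s$. So $\sigma(s')=\sigma(s)$, and $s'$ attacks $t$ in the new model.

Thus the same types are realized. Finally, identify worlds that have the same color and belong to the same members of $\tau'$. ∎

### Proof of Lemma 4.1

We write $\cdot$, $+$ and $\sum$ for meets and joins in $\mathbb B$, and use the law $b\cdot\sum_j c_j=\sum_j b\cdot c_j$ freely.

We may assume that each symbol $R$ other than $\subseteq$, of arity $r\ge1$, occurs in $\theta$ only as $R(v_1,\dots,v_r)$. This is the usual restricted form [6]: with fresh $\bar z$, the formula $R(\bar u)$ is equivalent to

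$$\exists\bar z\,\big(\bar z=\bar u\wedge\exists v_1\dots v_r\,(\bar v=\bar z\wedge R(\bar v))\big).$$

We then replace equality by mutual inclusion. Let the variables be among $v_1,\dots,v_n$, with $n\ge2$. Put

$$I=\{0,1,\dots,n,1',\dots,n'\},\qquad N=|I|=2n+1 .$$

**Step 1: defining a grid.** A *grid* over a non-empty set $M$ is a family $(x_{i,m})_{i\in I,\,m\in M}$ of pairwise disjoint non-zero elements with sum $1$. Given a grid, put

$$x_i=\sum_m x_{i,m},\qquad b[i]=\{m\in M\mid b\cdot x_{i,m}\ne0\}.$$

Take letters $g$, $h_i$, and $e_{ij}=e_{ji}$ for distinct $i,j\in I$. A valuation *fits* the grid if, for all $b\in\mathbb B^\circ$,

$$b\Vdash h_i\iff b[i]\ne\emptyset,\qquad\qquad b\Vdash e_{ij}\iff b[i]\cap b[j]\ne\emptyset .$$

Put $o_i:=h_i\wedge\bigwedge_{l\ne i}\neg h_l$ and $o_{ij}:=h_i\wedge h_j\wedge\bigwedge_{l\ne i,j}\neg h_l$. Let $\mathsf{Grid}$ be the conjunction of the following formulas, for all pairwise distinct $i,j,l\in I$:

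- (G1) $\bigvee_{i\in I} h_i$
- (G2) $h_i\to{\Downarrow}(o_i\wedge\neg g)$
- (G3) $g\to\bigvee_{i\in I}{\Downarrow}(o_i\wedge g)$
- (G4) $e_{ij}\to{\Downarrow}(o_{ij}\wedge\neg g\wedge e_{ij})$
- (G5) $\neg g\wedge e_{ij}\to\neg{\Downarrow}(o_{ij}\wedge\neg e_{ij})$
- (G6) $\neg g\wedge e_{ij}\wedge e_{jl}\to e_{il}$
- (G7) $o_i\wedge\neg g\to{\Uparrow}(\neg g\wedge e_{ij})$

**Claim 1.** *Every grid has a fitting valuation that realizes $\mathsf{Grid}$. Conversely, every valuation that realizes $\mathsf{Grid}$ fits some grid.*

Given a grid, interpret $h_i$ and $e_{ij}$ as required, and let $b\Vdash g$ iff some $b[i]$ has at least two elements. All these sets are upward closed, and (G1), (G5) and (G6) are immediate. For a suitable $m$ or $i$, witnesses at $b$ for (G2), (G3), (G4) and (G7) are respectively

$$b\cdot x_{i,m},\qquad b\cdot x_i,\qquad b\cdot(x_{i,m}+x_{j,m}),\qquad b+x_{j,m}.$$

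For the converse, let $D_i$ be the set of elements satisfying $o_i\wedge\neg g$. By (G1) and the upward closure of letters, $D_i$ is downward closed in $\mathbb B^\circ$. For $i\neq j$ the sets $D_i$ and $D_j$ have no common element, so each member of one is disjoint from each member of the other. Hence the elements $x_i:=\sum D_i$ are pairwise disjoint. Moreover,

$$b\Vdash h_i\iff b\cdot x_i\neq0. \tag{1}$$

Left to right is (G2). For the other direction, $b$ meets some $d\in D_i$, and then $b\cdot d\in D_i$.

Some $D_i$ is non-empty by (G1) and (G2), and then all are by (G7), (G4) and (G2). Also $\sum_i x_i=1$, since otherwise its complement would lie in $\mathbb B^\circ$ and violate (G1). Next,

$$b\Vdash\neg g\iff\text{for every }i,\ \ b\cdot x_i\in D_i\cup\{0\}. \tag{2}$$

Left to right follows from (1) and the upward closure of $g$. Conversely, if $b\Vdash g$, then (G3) and (1) give, for some $i$, an element below $b\cdot x_i$ satisfying $g$. So $b\cdot x_i$ is non-zero and is not in $D_i$.

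For $d\in D_i$ and $c\in D_j$ with $i\ne j$, call $d$ and $c$ *partners*, written $d\sim c$, if $d+c\Vdash e_{ij}$. Since $N\ge5$, sums of at most three members of $\bigcup_iD_i$ lie in $\mathbb B^\circ$. We have four facts.

- **(P1)** *If $d'\le d$ are in $D_i$, then $d$ and $d'$ have the same partners.* One direction is upward closure. The other is (G5), using (1) and (2).
- **(P2)** *$b\Vdash e_{ij}$ iff there are partners $d\in D_i$ and $c\in D_j$ below $b$.* This follows from (G4), (1), (2) and upward closure.
- **(P3)** *If $d\sim c\sim f$, with $d\in D_i$, $c\in D_j$, $f\in D_l$ and $i,j,l$ distinct, then $d\sim f$.* By (2) and (G6), $d+c+f\Vdash e_{il}$. By (P2), a part of $d$ is a partner of a part of $f$. Now apply (P1).
- **(P4)** *Every $d\in D_i$ has a partner in every other $D_j$.* By (G7) there is $b\ge d$ satisfying $\neg g\wedge e_{ij}$. By (2), $b\cdot x_i\in D_i$. By (P2) and (P1), $b\cdot x_i$ has a partner in $D_j$, and so does its part $d$.

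Suppose $d,d'\in D_i$ have a common partner $c\in D_j$. We show that every partner $f\in D_l$ of $d$ is a partner of $d'$. If $l\ne j$, then (P3) gives first $c\sim f$ and then $d'\sim f$. If $l=j$, use (P4) to choose a partner $c'$ of $d$ outside $D_j$. By the first case $c'$ is a common partner, and the first case applies again with $c'$ in place of $c$.

Extend $\sim$ by relating two members of the same $D_i$ when they have a common partner. By the preceding paragraph, (P3) and (P4), the result is an equivalence relation on $\bigcup_iD_i$, and each class meets every $D_i$. Let $M$ be the set of classes, and put

$$x_{i,m}=\sum(m\cap D_i).$$

Overlapping members of $D_i$ are equivalent, by (P1) and (P4) applied to their meet. So the $x_{i,m}$ form a grid, and $m\in b[i]$ iff some member of $m\cap D_i$ lies below $b$. By (1) and (P2), the valuation fits this grid. This proves Claim 1.

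**Step 2: coding tuples of subsets.** Fix a grid and a fitting valuation. For $\bar a=(a_1,\dots,a_n)\in(2^M)^n$, say that $b$ *codes* $\bar a$ if

$$b[0]=\emptyset,\qquad b[i]=a_i,\qquad b[i']=M\setminus a_i\qquad(1\le i\le n).$$

By completeness of $\mathbb B$, every $\bar a$ has a largest code, namely

$$x_{\bar a}=\sum_{i=1}^n\Big(\sum_{m\in a_i}x_{i,m}+\sum_{m\notin a_i}x_{i',m}\Big)\in\mathbb B^\circ .$$

Note that $x_{\bar a}\le x_{\bar c}$ only if $\bar a=\bar c$. For $1\le i\le n$, put

$$\mathsf{cov}_i:=\neg{\Uparrow}(h_0\wedge\neg e_{0i}\wedge\neg e_{0i'}).$$

If $b[0]=\emptyset$, then $b\Vdash\mathsf{cov}_i$ iff $b[i]\cup b[i']=M$. Indeed, if $m$ is missing from the union, then $b+x_{0,m}$ lies in $\mathbb B^\circ$ and satisfies $h_0\wedge\neg e_{0i}\wedge\neg e_{0i'}$. If nothing is missing, every element above $b$ that satisfies $h_0$ also satisfies $e_{0i}$ or $e_{0i'}$. It follows that

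$$\mathsf{code}:=\neg h_0\wedge\bigwedge_{i=1}^n(\mathsf{cov}_i\wedge\neg e_{ii'})$$

holds exactly at the codes. For non-empty $J\subseteq\{1,\dots,n\}$, put

$$\langle J\rangle\psi:={\Downarrow}\Big(\bigwedge_{j\in J}\mathsf{cov}_j\wedge{\Uparrow}(\mathsf{code}\wedge\psi)\Big).$$

**Claim 2.** *Suppose that whenever $\psi$ holds at a code of a tuple $\bar c$, it holds at $x_{\bar c}$. If $b$ codes $\bar a$, then $b\Vdash\langle J\rangle\psi$ iff $x_{\bar c}\Vdash\psi$ for some $\bar c$ agreeing with $\bar a$ on $J$.*

From left to right, let $u\le b$ and $w\ge u$ be the two witnesses, with $w$ coding $\bar c$. Then $u[0]=\emptyset$. For $j\in J$, the sets $u[j]\subseteq a_j$ and $u[j']\subseteq M\setminus a_j$ cover $M$, so both inclusions are equalities. Since $u\le w$, we get $a_j\subseteq c_j$ and $M\setminus a_j\subseteq M\setminus c_j$. Thus $c_j=a_j$, and $x_{\bar c}\Vdash\psi$ by hypothesis.

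From right to left, take $u=b\cdot\sum_{j\in J}(x_j+x_{j'})$ and $w=x_{\bar c}$. This proves Claim 2.

**Step 3: translating $\theta$.** Take a new letter $q_R$ for each symbol $R$ other than $\subseteq$. Let $\#$ commute with the Boolean connectives, and set

$$\begin{aligned}
(v_i\subseteq v_j)^\#&=\neg e_{ij'},\\
R(v_1,\dots,v_r)^\#&=\langle\{1,\dots,r\}\rangle\, q_R,\\
(\exists v_i\,\psi)^\#&=\langle\{1,\dots,n\}\setminus\{i\}\rangle\,\psi^\# .
\end{aligned}$$

A fitting valuation induces a structure on $2^M$: let $R(a_1,\dots,a_r)$ hold iff $x_{\bar c}\Vdash q_R$ for some $\bar c$ beginning with $a_1,\dots,a_r$. By induction on $\psi$, a code of $\bar a$ satisfies $\psi^\#$ iff $\bar a$ satisfies $\psi$ in this structure. The case of $\subseteq$ is immediate. Claim 2 handles $R$, because $q_R$ is upward closed. It also handles $\exists v_i$, because by the induction hypothesis all codes of a tuple agree on $\psi^\#$.

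Define

$$\Gamma:=\mathsf{Grid}\wedge(\mathsf{code}\to\theta^\#).$$

If $\Gamma$ is realized, Claim 1 gives a grid, which consists of $N\cdot|M|$ disjoint non-zero elements. Codes exist, so the induced structure is a power-set model of $\theta$.

Conversely, take a power-set model of $\theta$ over $M$ and $N\cdot|M|$ disjoint non-zero elements. Adding the complement of their sum to one of them gives a grid. Take the valuation from Claim 1, and let $q_R$ hold at $b$ iff $b\ge x_{\bar a}$ for some $\bar a$ with $R(a_1,\dots,a_r)$. The elements $x_{\bar a}$ are pairwise incomparable, so the induced structure is the given one. Hence $\Gamma$ is realized. ∎

### Proof of Lemma 4.2

Call $t\in\mathcal R$ *proper* if it is not dense, that is, if $t\models\blacklozenge\top$. The proper regular opens are the elements of $\mathrm{RO}(Y)^\circ$. If $t$ is proper, then so are $t^*$, $t^{**}$ and all members of $\mathcal R$ included in either. In particular, $\mathcal R$ has two disjoint members iff $\mathrm{RO}(Y)^\circ\ne\emptyset$.

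For proper $t$, and with $s$ ranging over $\mathcal R$,

$$\begin{aligned}
t\models\blacklozenge\eta&\iff s\models\eta\text{ for some }s\subseteq t^*,\\
t\models\blacksquare\blacklozenge\eta&\iff s\models\eta\text{ for some }s\subseteq t^{**}.
\end{aligned}\tag{3}$$

The first line is the definition. In the second, left to right follows by evaluating $\blacklozenge\eta$ at $t^*$. Right to left holds because every open disjoint from $t$ is disjoint from $t^{**}$.

Define two translations of order formulas, both commuting with the Boolean connectives:

$$\begin{aligned}
q^+&=\blacksquare\blacklozenge q, & q^-&=\blacklozenge q,\\
({\Downarrow}\psi)^+&=\blacksquare\blacklozenge\psi^+, & ({\Downarrow}\psi)^-&=\blacklozenge\psi^+,\\
({\Uparrow}\psi)^+&=\blacklozenge\psi^-, & ({\Uparrow}\psi)^-&=\blacksquare\blacklozenge\psi^-.
\end{aligned}$$

A labelling induces a valuation on $\mathrm{RO}(Y)^\circ$, in which $q$ holds at $b$ iff some $s\subseteq b$ is labelled $q$. We claim that, for proper $t$,

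$$t\models\psi^+\iff t^{**}\Vdash\psi,\qquad\qquad t\models\psi^-\iff t^*\Vdash\psi. \tag{4}$$

For letters this is (3), and the Boolean cases are clear. Assume (4) for $\psi$, and let $b\in\mathrm{RO}(Y)^\circ$. The elements of $\mathrm{RO}(Y)^\circ$ below $b$ are the sets $s^{**}$ with $s\subseteq b$. Those above $b$ are the sets $s^*$ with $s\subseteq b^*$. Therefore

$$\begin{aligned}
b\Vdash{\Downarrow}\psi&\iff s\models\psi^+\text{ for some }s\subseteq b,\\
b\Vdash{\Uparrow}\psi&\iff s\models\psi^-\text{ for some }s\subseteq b^*.
\end{aligned}$$

Taking $b=t^{**}$ and $b=t^*$ and applying (3) gives the four modal cases.

By (4), a labelling realizes $\chi:=\blacklozenge\top\to\Gamma^+$ iff the induced valuation realizes $\Gamma$. Finally, every valuation is induced by a monotone labelling: label $s$ with $q$ iff $s$ is dense or $s^{**}\Vdash q$. ∎

### Proof of Lemma 4.3

List as $\xi_1,\dots,\xi_k$ the letters of $\chi$ and its subformulas of the form $\blacklozenge\eta$. Take distinct atoms $y,p_1,\dots,p_k$, and put

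$$\iota:=\mathsf Sy\wedge\neg\mathsf S\bot,\qquad\qquad
\widehat{\xi_j}:=\begin{cases}\neg\Diamond\mathsf Sp_j&\text{if }\xi_j\text{ is a letter,}\\ \Diamond\mathsf Sp_j&\text{otherwise.}\end{cases}$$

Extend the hat to all subformulas of $\chi$ through the Boolean connectives. Every $\widehat\eta$ then has depth at most one. Let $\varphi\in\mathcal L_2$ be the conjunction of

- (A1) $\mathsf E(\iota\wedge\Diamond\iota)\wedge\mathsf A(\iota\to\widehat\chi)$

and, for each subformula $\xi=\blacklozenge\eta$,

- (A2) $\mathsf A\big(\iota\to(\widehat\xi\leftrightarrow\Diamond(\iota\wedge\widehat\eta))\big)$,
- (A3) $\mathsf A\big(\iota\wedge\widehat\eta\to\neg\Diamond(\iota\wedge\neg\widehat\xi)\big)$.

**(a)** Suppose $\varphi$ holds in a model, and let $Y$ be the interior of $V(y)$. The opens satisfying $\iota$ are the non-empty opens of $Y$, and two of them are disjoint by (A1). Label such an open with $q$ iff it satisfies $\widehat q$. We show by induction that every subformula of $\chi$ agrees with its hatted version on these opens.

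Only the case $\xi=\blacklozenge\eta$ needs an argument. If $t\models\widehat\xi$, then (A2) gives an attacker satisfying $\iota\wedge\widehat\eta$. It is disjoint from $t$, so $t\models\xi$. Conversely, let $s\models\iota\wedge\widehat\eta$ be disjoint from $t$. By (i), one of the two attacks the other. If $s$ attacks $t$, then $t\models\widehat\xi$ by (A2). If $t$ attacks $s$, then $t\models\widehat\xi$ by (A3), applied at $s$.

By (A1), the labelling therefore realizes $\chi$.

**(b)** Fix the monotone labelling. If $\xi_j$ is a letter, let $\Delta_j$ consist of $\emptyset$ and the non-empty opens of $Y$ at which $\xi_j$ is false. Otherwise, let it consist of $\emptyset$ and those at which $\xi_j$ is true. In both cases $\Delta_j$ is downward closed and contains no set dense in $Y$.

Put $V(y)=Y$ and $V(p_j)=U_j$. Let $s$ attack $t$ iff $s\cap t=\emptyset$ and at least one of the following holds:

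1. $t=\emptyset$;
2. $s\cap Y\ne\emptyset$;
3. for some $j$, $s\cap U_j\ne\emptyset$ and $t\cap Y\in\Delta_j$.

Conditions (ii) and (iii) are immediate. For (i), let $s$ and $t$ be disjoint. If one of them is empty or meets $Y$, clause 1 or 2 gives an attack. Otherwise $s$ meets some $U_j$, by the definition of $Y$, and $t\cap Y=\emptyset\in\Delta_j$. So $s$ attacks $t$ by clause 3.

A non-empty open $t\subseteq Y$ is attacked by an open subset of $U_j$ iff $t\in\Delta_j$. Hence every subformula of $\chi$ agrees with its hatted version on the non-empty opens of $Y$. Between these opens, attack coincides with disjointness. So (A1)–(A3) hold.

Finally, let $F=\{t\in\tau\mid t\cap Y\text{ is dense in }Y\}$. None of the three clauses allows an attack on a member of $F$. Thus $F\subseteq d(\emptyset)\subseteq\mathsf{LFP}$. If $t\notin F$, then $s=t^*\cap Y$ is non-empty and attacks $t$. This $s$ meets every member of $F$, so none of them attacks it, and $t\notin d(F)$. Hence $d(F)=F$ and $\mathsf{LFP}=F$. ∎
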